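# Termination of Greedy Flow Augmentation for All Capacities Is Π¹₁-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract** A linear order on the $(s,t)$-paths of a digraph turns the Ford–Fulkerson method into a deterministic greedy algorithm: start with the zero flow and always augment along the first residual path. Some orders, such as those by path length, make the algorithm stop for all real capacities, and others do not. We ask whether the two kinds can be told apart. We prove that deciding, for a given digraph and order, whether the algorithm stops for all non-negative real capacities is $\Pi^1_1$-complete. Hence no decidable, and not even an arithmetical, criterion exists. The same holds for convergence to the maximum flow value. If only algebraic capacities are admitted, both problems are $\Pi^0_2$-complete. Hardness holds on acyclic planar networks, with orders constructed for the purpose. We also determine where the algorithm can fail on a rational line of capacity vectors: the exceptional parameter sets are exactly the effectively closed sets of irrationals. Finally, there is an order for which the algorithm stops for all computable capacities, but not for all real ones.

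**Keywords** Greedy algorithm · Max flow · Preference order · Termination · Analytical hierarchy

## 1 Introduction

Let $G=(V,E)$ be a digraph with source $s$ and sink $t$, and write its max-flow problem as the linear program

$$\max\{\mathbf 1^Tx \mid 0\le Ax\le u\}. \tag{1}$$

The columns of $A$ are the signed incidence vectors of the simple $(s,t)$-paths, which may traverse arcs in either direction. We denote the set of these paths by $\mathcal P$. A feasible $x$ induces the flow $f=Ax$. An arc $e$ *blocks* $P\in\mathcal P$ if $P_e=1$ and $f_e=u_e$, or if $P_e=-1$ and $f_e=0$. A path is *residual* if no arc blocks it.

**Greedy Algorithms** Faigle, Kern and Peis [9] study the Ford–Fulkerson method under a fixed preference relation on $\mathcal P$. We take this relation to be a linear order $\prec$, so that the algorithm has no choices left:

(G) Start with $x=0$. As long as a residual path exists, take the $\prec$-first one and raise its variable as far as the constraints allow.

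The resulting sequence of augmentations is the *run* for $u$. A finite run ends with a maximum flow. It is shown in [9] that no variable is raised twice if $\prec$ is *compatible*, an uncrossing condition met by shortest-path and depth-first orders. All runs are then finite.

**Infinite Runs** For rational $u$ the run is finite under every order. With irrational capacities, augmentation can go on forever [11]. The basic mechanism is visible on three arcs with residual capacities $1,\xi,0$. Suppose there are three paths, each traversing two of these arcs forward and the third backward, and that no other constraint interferes. An augmentation then replaces the two positive residual capacities $a>b$ by $a-b$ and $b$. This is Euclid's algorithm, which stops only if $\xi$ is rational.

We are interested in two properties of a pair $(G,\prec)$:

(T) The run is finite for every $u\in\mathbb R^E_{\ge0}$.

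(C) For every $u\in\mathbb R^E_{\ge0}$, the flow value reaches or converges to the optimum of (1).

**Assumptions** Capacities are finite and may be zero, and runs start with the zero flow. The pair $(G,\prec)$ is a finite object and is the whole input of our decision problems.

A problem is in $\Pi^0_2$ if it has the form $\forall i\,\exists j\,\varphi$ with integer variables and decidable $\varphi$. It is in $\Pi^1_1$ if it is defined by universal quantifiers over the reals followed by an arithmetical formula. Completeness refers to many-one reductions. A $\Pi^1_1$-complete set is not arithmetical, that is, it has no definition that quantifies over integers only [16].

**Questions** Compatibility can be checked in finite time and implies (T). This raises three questions.

- Is there a checkable condition on $(G,\prec)$ that is necessary and sufficient for (T), or for (C)?
- Does it suffice to test algebraic capacities, or at least computable ones?
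- Which sets of capacities can occur as the exceptions?

**Our Results** The first two questions have negative answers. Both (T) and (C) are $\Pi^1_1$-complete, and their restrictions to algebraic capacities are $\Pi^0_2$-complete (Theorem 4). Some pair $(G,\prec)$ has an infinite run although all its runs with computable capacities are finite (Corollary 1). We answer the third question for capacities on a rational line (Theorem 3).

These results come from one construction (Theorem 2). For any effectively closed set $X$ of irrationals in $(0,1)$, it yields a pair $(G,\prec)$ whose run can be infinite only if a certain ratio of two capacities lies in $X$. Conversely, every element of $X$ occurs in this way. The network is a chain of Wheatstone bridges, and the order consists of a list of special paths and the shortest-path rule.

The main difficulty is the quantifier over all capacities. A simulation of a machine by augmenting paths relies on most arcs being large enough. An arc that is too small truncates some steps and disables others, and the damaged machine might run forever. In Sect. 2 we design the machine. In Sect. 3 we embed it so that the run measures the arcs used as memory before it relies on them, and so that saturating any auxiliary arc forces termination.

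**Related Results** Shortest augmenting paths [8] and depth-first search [6] always terminate, while paths of maximum capacity need not [15]. Zwick [17] found the smallest networks with an infinite sequence of augmentations. Closest to our work, Backman and Huynh [2] realize Euclid's algorithm in a network and show that the worst-case transfinite running time is $\omega^{\Theta(|E|)}$. In [2, 17] the paths are chosen by an adversary, and the capacities are chosen to suit the example. We use Euclid's algorithm as a clock, and an observation on limit flows from [2] enters Lemma 4. Pivoting and augmenting algorithms are also known to carry out NP-hard and PSPACE-hard computations within finite runs [7, 10].

Termination from *every* initial configuration is undecidable for Turing machines [13] and piecewise affine maps [4], and it is $\Pi^0_2$-complete for piecewise affine maps over the integers [3]. These results do not transfer to (G), which stops on all rational inputs. Two programming devices in Sect. 2 are borrowed: zero tests by priorities come from Petri nets [12], and geometrically shrinking steps come from hybrid systems [1, 5].

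## 2 Transfer Systems

We first work in a model that retains the greedy step but has no network and no upper capacities.

**Definition 1** A *transfer system* consists of a finite set $R$ of *registers* and a finite list of distinct *rules* $C\to D$, where $C,D\subseteq R$ and $C\ne\emptyset$. The sets $C$ and $D$ may overlap.

A *state* assigns a non-negative real to each register. A rule is *enabled* if all registers in $C$ are positive. In each step the first enabled rule *fires*: with $\delta$ the smallest value in $C$, it subtracts $\delta$ from the registers in $C$ and then adds $\delta$ to those in $D$. The run stops when no rule is enabled. Its *cost* is the sum of all amounts $\delta$.

**Definition 2** A set $X$ of irrationals in $(0,1)$ is *effectively closed* if some algorithm lists open intervals with rational endpoints such that $X$ consists of the irrationals in $(0,1)$ that lie in none of them. Such a set is given to us by this algorithm.

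**Theorem 1** *From an effectively closed set $X$ one can compute an integer $K$ and a transfer system with distinguished registers $\mathsf w,\mathsf x,q_1$ as follows. Every rule satisfies $C\neq\{\mathsf w\}$, $\mathsf w\notin D$ and $|D|\le3$. For $M>0$ and $\eta\ge0$, consider the run that starts with $\mathsf x=q_1=M$, $\mathsf w=\eta$ and all other registers zero. Then*

(i) *no register other than $\mathsf w$ ever exceeds $M$;*

(ii) *the cost is at most $KM$;*

(iii) *the run is infinite if and only if $\eta/M\in X$.*

We call this the run *from* $(M,\eta)$. The proof occupies the rest of the section.

### 2.1 Programs

A *program* is a finite list of lines that act on *data registers*. Line $i$ also owns two *control registers* $q_i$ and $p_i$. Each line is translated into rules, in the order shown, where $j$ and $k$ are its successor lines.

| line $i$ | first rule | second rule |
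|---|---|---|
| $\mathrm{move}(C\to D)$ | $\{q_i\}\cup C\to\{q_i\}\cup D$ | $\{q_i\}\to\{p_j\}$ |
| $\mathrm{test}(r)$ | $\{q_i,r\}\to\{p_j,r\}$ | $\{q_i\}\to\{p_k\}$ |
| $\mathrm{shrink}(r)$ | $\{q_i,r\}\to\{p_j\}$ | $\{q_i\}\to\emptyset$ |

In a move line, $C\neq\emptyset$ and $D$ are disjoint sets of data registers. A line $\mathrm{halt}$ has no rules. The rules $\{p_i\}\to\{q_i\}$ for all $i$ are placed at the very end of the list.

We say that the system is *at line $i$ with token $\tau$* if $q_i=\tau>0$ and all other control registers are zero.

**Lemma 1** *Let the system be at line $i$ with token $\tau$. It stops if the line is $\mathrm{halt}$, or if it is $\mathrm{shrink}(r)$ and $r=0$. Otherwise it reaches a successor line after finitely many firings, with the following effect.*

- *$\mathrm{move}(C\to D)$ subtracts the smallest value $\mu$ in $C$ from the registers in $C$ and adds it to those in $D$. The cost is $\mu+2\tau$.*
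- *$\mathrm{test}(r)$ leads to line $j$ if $r>0$ and to line $k$ otherwise. The cost is $2\tau$.*
- *$\mathrm{shrink}(r)$ subtracts $\min\{\tau,r\}$ from $r$ and makes this number the new token. The cost is at most $2\tau$.*

*Only shrink changes the token. In between, data registers stay between their old and new values, and control registers do not exceed $\tau$.*

*Proof* The first rule of a move line restores the token, so it fires $\lceil\mu/\tau\rceil$ times, until a register in $C$ is empty. The second rule then passes the token on.

If $r>0$, the first rule of a test line restores $r$ and fires until the whole token has arrived in $p_j$. If $r=0$, the second rule moves the token to $p_k$.

The first rule of a shrink line fires once if $r>0$, and the second rule discards what is left in $q_i$.

In each case, the rule from $p_j$ or $p_k$ to the next line fires only after $q_i$ is empty, because it stands at the end of the list. □

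We use three abbreviations, where $\mathsf h$ is a data register reserved for the third:

- $\mathrm{clear}(r)$ means $\mathrm{move}(\{r\}\to\emptyset)$.
- $\mathrm{cancel}(r,r')$ means $\mathrm{move}(\{r,r'\}\to\emptyset)$.
- $r'\mathrel{+}=r$ means $\mathrm{move}(\{r\}\to\{r',\mathsf h\})$ followed by $\mathrm{move}(\{\mathsf h\}\to\{r\})$. It adds $r$ to $r'$ and leaves $r$ unchanged.

### 2.2 Reading an Irrational Number

Let $\xi=[0;n_1,n_2,\dots]$ be an irrational in $(0,1)$, written as a continued fraction. Start with $(a,b)=(1,\xi)$. If $a>b$, output $0$ and replace $a$ by $a-b$. Otherwise output $1$ and replace $b$ by $b-a$. Repeating this step produces the *bit stream* $0^{n_1}1^{n_2}0^{n_3}\cdots$ of $\xi$.

Given $X$, consider the algorithm that alternately reads one more partial quotient from the stream and performs one more step of the listing in Definition 2. It halts as soon as the closed interval between the last two convergents lies in a listed interval. Consecutive convergents enclose $\xi$ and tend to it. So the algorithm halts if and only if $\xi\notin X$.

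Turing machines can be effectively simulated by counter machines [14]. We may therefore implement this algorithm as a machine $\mathcal M$ with finitely many counters, all initially zero. In one step, $\mathcal M$ increments a counter, or tests a counter and decrements it if positive, or reads the next bit and branches on it, or halts.

### 2.3 A Program of Finite Cost

*Proof of Theorem 1* The program runs Euclid's algorithm twice on the same input. One copy, in $\mathsf a,\mathsf b$, supplies the bit stream on demand. The other, in $\mathsf x,\mathsf y$, supplies a shrinking unit in which the counters are stored. Each counter of $\mathcal M$ has a data register $\mathsf c$ and an auxiliary register $\mathsf c'$. The program begins with

$$\mathsf a\mathrel{+}=\mathsf x;\quad \mathsf e\mathrel{+}=\mathsf x;\quad \mathrm{move}(\{\mathsf w,\mathsf e\}\to\{\mathsf y,\mathsf b\});\quad \mathrm{clear}(\mathsf e).$$

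Now $\mathsf x=\mathsf a=M$ and $\mathsf y=\mathsf b=\min\{\eta,M\}$. The following *round* is then repeated. The state of $\mathcal M$ is kept in the line number, using finitely many copies of the round.

1. $\mathsf e\mathrel{+}=\mathsf y$; $\mathrm{shrink}(\mathsf e)$; $\mathrm{clear}(\mathsf e)$.
2. Perform one step of $\mathcal M$:
   - Increment: $\mathsf c\mathrel{+}=\mathsf y$.
   - Test and decrement: if $\mathsf c>0$, do $\mathsf e\mathrel{+}=\mathsf y$; $\mathrm{cancel}(\mathsf c,\mathsf e)$.
   - Read: $\mathrm{move}(\{\mathsf a,\mathsf b\}\to\{\mathsf e\})$. If now $\mathsf a>0$, the bit is $0$ and we do $\mathrm{move}(\{\mathsf e\}\to\{\mathsf b\})$. Otherwise the bit is $1$ and we do $\mathrm{move}(\{\mathsf e\}\to\{\mathsf a\})$.
   - Halt: $\mathrm{halt}$.
3. Repeat $\mathsf e\mathrel{+}=\mathsf y$; $\mathrm{cancel}(\mathsf x,\mathsf e)$ until $\mathsf e>0$. Then do $\mathsf z\mathrel{+}=\mathsf y$; $\mathrm{cancel}(\mathsf z,\mathsf e)$.
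4. For each counter, while $\mathsf c>0$ do $\mathsf e\mathrel{+}=\mathsf y$; $\mathrm{cancel}(\mathsf c,\mathsf e)$; $\mathsf c'\mathrel{+}=\mathsf z$. After the loop, do $\mathrm{move}(\{\mathsf c'\}\to\{\mathsf c\})$.
5. $\mathrm{move}(\{\mathsf y\}\to\{\mathsf x\})$; $\mathrm{move}(\{\mathsf z\}\to\{\mathsf y\})$.

The rules of this program have the required form. Put $y_0=M$, $y_1=\min\{\eta,M\}$ and $y_{n+1}=y_{n-1}\bmod y_n$ as long as $y_n>0$.

*Claim* At the start of round $n$ we have $\mathsf x=y_{n-1}$ and $\mathsf y=y_n$, and the token is at most $y_{n-1}$. The registers $\mathsf e,\mathsf h,\mathsf z,\mathsf c'$ are zero. Each $\mathsf c$ holds $y_n$ times the value of its counter after $n-1$ steps of $\mathcal M$.

*Proof of claim* This is true for $n=1$. Step 1 stops the run if $y_n=0$, and otherwise leaves a token of at most $y_n$. Step 2 simulates $\mathcal M$ in the unit $y_n$; in particular, a read performs one step of the procedure in Sect. 2.2.

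The loop in step 3 makes $\lfloor y_{n-1}/y_n\rfloor+1$ passes and ends with $\mathsf x=0$ and $\mathsf e=y_n-y_{n+1}$. So step 3 yields $\mathsf z=y_{n+1}$ and $\mathsf e=0$. Step 4 converts the counters to the unit $y_{n+1}$, and step 5 renames the registers. This proves the claim.

Every round is finite. Hence the run is infinite exactly when no $y_n$ vanishes and $\mathcal M$ never halts. The first condition says that $\eta/M$ is an irrational in $(0,1)$, and the second then says that $\eta/M\in X$. This proves (iii).

For $y_j>0$ we have $y_{j-1}\ge y_j+y_{j+1}$ and $y_{j+1}<y_j$. It follows that

$$n\,y_n\le M\qquad\text{and}\qquad y_{n+1}\le y_{n-1}/2. \tag{2}$$

In round $n$ the counters of $\mathcal M$ are at most $n$, so $\mathsf c$ and $\mathsf c'$ do not exceed $ny_n\le M$. Apart from $\mathsf w$, the other registers hold at most the token, or $y_{n-1}$, or a value of $\mathsf a$ or $\mathsf b$. This proves (i).

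By Lemma 1, step 1 costs $O(y_{n-1})$. Each pass through a loop in steps 3 and 4 costs $O(y_n)$, because the token is at most $y_n$. Hence round $n$ costs at most $K_0\,n\,y_{n-1}+2\mu_n$, where $K_0$ is computable from the program. Here $\mu_n=\min\{\mathsf a,\mathsf b\}$ if the round reads a bit, and $\mu_n=0$ otherwise.

A read lowers $\mathsf a+\mathsf b$ by $\mu_n$, so $\sum_n\mu_n\le2M$. By (2), $\sum_n ny_{n-1}\le14M$. The initial lines cost $O(M)$, and (ii) follows. □

## 3 Preference Orders on Wheatstone Chains

Fix $X$, and let the transfer system and the constant $K$ be as in Theorem 1.

### 3.1 The Network

A *Wheatstone chain* with $k$ *cells* has the vertices $s$, $z_0,\dots,z_k=t$ and $v_i,v_i'$ for $1\le i\le k$. Three parallel *source arcs* $\alpha,\beta,\gamma$ lead from $s$ to $z_0$. Cell $i$ consists of the *rung* $v_iv_i'$ and the four *connectors*

$$z_{i-1}v_i,\qquad z_{i-1}v_i',\qquad v_iz_i,\qquad v_i'z_i .$$

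This digraph is acyclic and planar. A path in $\mathcal P$ consists of one source arc and, in each cell, one of four *routes*:

| route | vertices | use of the rung |
|---|---|---|
| upper | $z_{i-1},v_i,z_i$ | none |
| lower | $z_{i-1},v_i',z_i$ | none |
| raising | $z_{i-1},v_i,v_i',z_i$ | forward |
| lowering | $z_{i-1},v_i',v_i,z_i$ | backward |

The upper and lower routes together use all four connectors, and so do the raising and lowering routes.

No path traverses a connector or a source arc backward. Such an arc therefore stays saturated once it is saturated; an arc of capacity zero is saturated from the start. We call a route *closed* if it contains a saturated connector. The *content* of a cell is the flow on its rung.

Our chain has the following cells:

- one for each register other than $\mathsf w$;
- two *buffers* $B^1_{\rho r}$ and $B^2_{\rho r}$ for each rule $\rho=(C\to D)$ and each $r\in D$;
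- one further cell $d$.

The register $\mathsf w$ will be represented by the residual capacity of $\beta$.

### 3.2 The Order

We single out the following *listed* paths. All other paths are *unlisted*.

| path | source arc | lowers | raises | elsewhere |
|---|---|---|---|---|
| $I$ | $\alpha$ | nothing | all cells | – |
| $J$ | $\gamma$ | all cells except $\mathsf x,q_1$ | nothing | upper |
| $T^1_{\rho r}$ | $\gamma$ | $B^1_{\rho r}$ | $B^2_{\rho r}$ | upper |
| $T^2_{\rho r}$ | $\gamma$ | $B^2_{\rho r}$ | $r$ | lower |
| $P_\rho$, $\rho=(C\to D)$ | $\beta$ if $\mathsf w\in C$, else $\gamma$ | $C\setminus\{\mathsf w\}$ | $B^1_{\rho r}$ for $r\in D$ | upper |

The paths $T^1_{\rho r}$ and $T^2_{\rho r}$ are called *transports*. The order $\prec$ consists of six blocks, with ties broken in any fixed way:

1. the path $I$;
2. the unlisted paths through $\alpha$, by non-decreasing number of arcs;
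3. the path $J$;
4. the transports;
5. the paths $P_\rho$, in the order of the rules;
6. the unlisted paths through $\beta$ or $\gamma$, by non-decreasing number of arcs.

For the rest of this section, $u\ge0$ is arbitrary. Let $M=M(u)$ be the smallest capacity on $I$. Since $I$ contains every rung, *every rung has capacity at least $M$*. The purpose of $I$ is to measure this bound, and the purpose of $J$ is to clear the cells afterwards.

### 3.3 Unlisted Paths

**Lemma 2** *Suppose that the algorithm augments along an unlisted path $Q$.*

(i) *If $Q$ raises [lowers] a cell, then the lowering [raising] route of this cell is already closed.*

(ii) *The augmentation makes no blocked path residual.*

(iii) *$Q$ is never used again.*

*Proof* Let $Q$ use the rung of cell $i$. Suppose the upper or lower route of this cell were not closed. Substituting it would give a shorter residual path with the same source arc. Whether listed or not, that path would precede $Q$. So both routes are closed. Each of them shares one connector with $Q$, and this connector is unsaturated. Hence the two connectors of the cell that are not on $Q$ are saturated. They belong to the route opposite to that of $Q$, which proves (i).

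The augmentation can unblock a path only if that path traverses a rung of $Q$ in the opposite direction. By (i), such a path contains a closed route. This proves (ii).

After the augmentation, $Q$ is blocked by a source arc, a connector or a rung. The first two remain saturated. By (i), a rung of $Q$ is never traversed in the opposite direction again. This proves (iii). □

Lemma 2 divides the run into three stages.

*Stage 1* lasts as long as some path through $\alpha$ is residual. If $M>0$, it begins with an augmentation by $M$ along $I$. From then on, and from the start if $M=0$, the path $I$ is blocked. It stays blocked by Lemma 2(ii), and the stage is finite by Lemma 2(iii). At its end, either some cell has no residual route, in which case the run is over, or $\alpha$ is saturated for good.

*Stage 2* consists of the augmentations along listed paths that follow, up to the next use of an unlisted path.

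*Stage 3* is the rest. When it begins, all listed paths are blocked. They stay blocked by Lemma 2(ii), and the stage is finite by Lemma 2(iii).

Thus the run is infinite if and only if Stage 2 is.

**Lemma 3** *The path $J$ is used at most once.*

*Proof* Suppose that $J$ is used, necessarily in Stage 2. Then its routes were not closed in Stage 1, so by Lemma 2(i) no unlisted path raised a cell that $J$ lowers. At the start of Stage 2, each such cell therefore has content at most $M$. If its content is less than $M$, an unlisted path has lowered it, and its raising route is closed.

Among the cells that $J$ lowers, choose a cell $i$ of smallest content, taking $i=d$ if all have content $M$. No augmentation in Stage 2 raises $i$. Since $J$ is used, $i$ must have positive content at the start of Stage 2. So $J$ is residual at that moment and is the first path used. This augmentation empties $i$, or saturates $\gamma$ or a connector of $J$. In each case $J$ is blocked for the rest of the stage. □

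### 3.4 Faults

We say that a *fault* has occurred if $\gamma$ or some connector is saturated. A fault may truncate a step of the transfer system and disable some of its rules. The contents of the cells are then meaningless, and the rung capacities may become binding. The next lemma needs no information about these contents.

**Lemma 4** *In an infinite run no fault ever occurs.*

*Proof* Let $\mathcal Q$ be the non-empty set of paths that are used infinitely often. By Sect. 3.3, it consists of transports and paths $P_\rho$. A connector or source arc that lies on a member of $\mathcal Q$ is never saturated. It thus suffices to show that the members of $\mathcal Q$ together contain $\gamma$ and all connectors.

The augmentation amounts sum to at most $u_\alpha+u_\beta+u_\gamma$, so the content of every cell converges. Let $P\in\mathcal Q$. After each augmentation along $P$, some rung blocks $P$. Choose a cell $c(P)$ whose rung does so infinitely often. This rung has positive capacity. Its limit flow equals the capacity if $P$ raises the cell, and equals $0$ if $P$ lowers it.

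As $P$ is unblocked infinitely often, some $P'\in\mathcal Q$ traverses the rung of $c(P)$ in the opposite direction. We have $c(P')\ne c(P)$, because the limit flow cannot equal both bounds.

Iterating, we obtain paths $P_0,P_1,\ldots$ in $\mathcal Q$ and cells $c_j=c(P_j)$ such that

$$c_j\ne c_{j+1},\quad\text{and}\quad P_j,\ P_{j+1}\text{ traverse the rung of }c_j\text{ in opposite directions}. \tag{3}$$

*Claim* For some pair $(\rho,r)$, both $T^1_{\rho r}$ and $T^2_{\rho r}$ occur among the $P_j$, and the cells $B^1_{\rho r}$, $B^2_{\rho r}$ and $r$ all occur among the $c_j$.

*Proof of claim* One of $P_3,P_4$ raises $c_3$, and the other lowers it. Within $\mathcal Q$, only transports raise a register cell, only transports lower a buffer, and no path uses the rung of $d$. So $P_j$ is a transport for $j=3$ or $j=4$. Let $(\rho,r)$ be its pair.

A transport uses exactly two rungs. By (3), those of $P_j$ belong to $c_{j-1}$ and $c_j$. One of these cells is $B^2_{\rho r}$, whose rung is used in $\mathcal Q$ only by $T^1_{\rho r}$ and $T^2_{\rho r}$. Hence the other transport of the pair is $P_{j-1}$ or $P_{j+1}$. By (3) again, both of its rungs belong to cells in the sequence. This proves the claim.

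By (3), each of the cells $B^1_{\rho r}$, $B^2_{\rho r}$ and $r$ is both raised and lowered by members of $\mathcal Q$. These members cover its four connectors. In every other cell, $T^1_{\rho r}$ takes the upper route and $T^2_{\rho r}$ takes the lower route. Both transports begin with $\gamma$. □

### 3.5 Runs Without Faults

**Lemma 5** *Assume that no fault occurs before Stage 2 begins. If $M=0$, then Stage 2 is empty. If $M>0$, then Stage 2 follows this schedule until it ends or a fault occurs:*

- *one augmentation by $M$ along $J$;*
- *then $1+2|D|$ augmentations by $\delta$ for each firing, with rule $C\to D$ and amount $\delta$, in the run of the transfer system from $(M,u_\beta)$.*

*An augmentation that causes the first fault has at most the scheduled amount. In the absence of faults, Stage 2 ends exactly when the schedule does.*

*Proof* By Lemma 2(i), no unlisted path has used a rung in Stage 1. So every cell has content $M$. Each listed path other than $I$ lowers some cell, which settles the case $M=0$.

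Let $M>0$. For each scheduled path we compute the amount permitted by the rungs and by $\beta$. If $\gamma$ or a connector of the path permits no more than this amount, the augmentation causes a fault. Otherwise it is carried out as computed.

Say that the flow *represents* a state if three conditions hold: the buffers and $d$ are empty, every register cell holds the value of its register, and $\beta$ has residual capacity $\mathsf w$. The first path used is $J$, with amount $M$. Afterwards the flow represents the initial state of the run from $(M,u_\beta)$.

Suppose that the flow represents a state of this run. Then $J$ and the transports are blocked, and so is $P_\rho$ for every rule $\rho$ that is not enabled. If no rule is enabled, Stage 2 ends.

Otherwise let $\rho=(C\to D)$ be the first enabled rule and $\delta$ its amount. We have $\delta\le M$, by Theorem 1(i) and $C\ne\{\mathsf w\}$. The buffers are empty and have capacity at least $M$. So the algorithm augments along $P_\rho$ by $\delta$.

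The transports take precedence next. For each $r\in D$, they move $\delta$ from $B^1_{\rho r}$ to $B^2_{\rho r}$ and from there to $r$. The rung of $r$ has enough room, since the new value of $r$ is at most $M$ by Theorem 1(i). After these $2|D|$ augmentations the flow represents the next state. □

Put $L=7K+3$. For $0<\xi<1$, let $u^\xi$ be the capacity vector with value $1$ on $\alpha$ and on all rungs, value $\xi$ on $\beta$, and value $L$ on all other arcs.

**Theorem 2** *From an effectively closed set $X$ one can compute a Wheatstone chain, an order $\prec$ and the integer $L$ such that the following holds.*

(a) *If $u\in\mathbb R^E_{\ge0}$ and the run for $u$ is infinite, then $M(u)>0$ and $u_\beta/M(u)\in X$.*

(b) *The run for $u^\xi$ is infinite if and only if $\xi\in X$. In that case its value converges to less than the optimum.*

*Proof* In (a), Stage 2 is infinite, and by Lemma 4 there is no fault. By Lemma 5, $M>0$ and the transfer system runs forever from $(M,u_\beta)$. Theorem 1(iii) gives $u_\beta/M\in X$.

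In (b) we have $M=1$, and Stage 1 consists of one augmentation along $I$, which saturates $\alpha$. By Lemma 5, Theorem 1(ii) and $|D|\le3$, the flow value stays at most $2+7K<L$ throughout Stage 2, up to and including a first fault. But a fault requires a flow value of at least $L$. So Stage 2 has no fault, and it is infinite exactly when $\xi\in X$.

The limit value is then at most $2+7K$. The optimum is at least $L$, as the path through $\gamma$ and all upper routes shows. □

## 4 Termination for All Capacities

We return to arbitrary digraphs and linear orders. Call a set *semilinear* if it is described by a Boolean combination of linear inequalities with rational coefficients.

**Lemma 6** *From $(G,\prec)$ and positive integers $n,j$ one can compute semilinear descriptions of the sets of all $u\ge0$ for which*

(i) *the run stops after at most $n$ augmentations;*

(ii) *the flow value comes within $1/j$ of the optimum after at most $n$ augmentations.*

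*Proof* There are finitely many ways to prescribe, for at most $n$ steps, the augmenting path and an arc that determines the amount. For each prescription, all amounts and arc flows are integral linear forms in $u$. Linear inequalities between these forms express which paths are residual and which arcs determine the amounts. The optimum is the minimum of the finitely many cut capacities, which are linear forms as well. □

### 4.1 Exceptional Capacities on a Line

**Theorem 3** *For $X\subseteq(0,1)$ the following are equivalent.*

(i) *$X$ is an effectively closed set of irrationals.*

(ii) *There are a pair $(G,\prec)$ and rational vectors $u',u''$, with $u'+\xi u''\ge0$ for $0<\xi<1$, such that $X$ is the set of $\xi\in(0,1)$ for which the run for $u'+\xi u''$ is infinite.*

*Proof* Theorem 2(b) shows that (i) implies (ii).

Assume (ii). For rational $\xi$, all amounts are positive multiples of a fixed rational number, so the run is finite. By Lemma 6, the parameters for which the run stops within $n$ augmentations form a finite union of rational points and open intervals with rational endpoints. These intervals can be computed from $n$. Listing them for $n=1,2,\dots$ gives (i). □

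### 4.2 The Complexity of (T) and (C)

A *tree* is a set of finite sequences of positive integers that is closed under taking prefixes. We use two classical results of Kleene (see [16, Chap. 16]).

(K1) For every $\Pi^1_1$ set $S\subseteq\mathbb N$ there is a uniformly computable sequence of trees $\mathcal T_n$ such that $n\in S$ if and only if $\mathcal T_n$ has no infinite branch.

(K2) Some computable tree has an infinite branch, but no hyperarithmetical one.

The irrationals whose continued fraction begins with a given sequence are the irrationals of an open interval, whose rational endpoints are computable from the sequence. For a computable tree $\mathcal T$, list the intervals of all sequences not in $\mathcal T$. This shows, uniformly in $\mathcal T$, that

$$X_{\mathcal T}=\{[0;n_1,n_2,\dots]\mid (n_1,n_2,\dots)\text{ is an infinite branch of }\mathcal T\}$$

is effectively closed.

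**Theorem 4** *Deciding whether a pair $(G,\prec)$ satisfies* (T) *is $\Pi^1_1$-complete, and so is deciding whether it satisfies* (C)*. If $u$ ranges only over vectors of non-negative real algebraic numbers, both problems are $\Pi^0_2$-complete. All four hardness statements hold for Wheatstone chains.*

*Proof* By Lemma 6, (T) has the form $\forall u\,\exists n\,\varphi$ and (C) has the form $\forall u\,\forall j\,\exists n\,\psi$, where $\varphi$ and $\psi$ are computable semilinear conditions on $u$. Such conditions are arithmetical in a real vector $u$, and they are decidable for algebraic $u$. This gives membership in $\Pi^1_1$ and $\Pi^0_2$, respectively.

Let $(G,\prec)$ be the pair that Theorem 2 constructs from $X$. If $X=\emptyset$, all runs are finite by part (a), so (T) and (C) hold. If $\xi\in X$, both fail at $u^\xi$ by part (b). Taking $X=X_{\mathcal T_n}$ with the trees of (K1) proves $\Pi^1_1$-hardness.

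For algebraic capacities, we reduce from the $\Pi^0_2$-complete problem of whether a Turing machine $N$ halts on all positive integers [16]. Let

$$X=\{[0;n,1,1,1,\dots]\mid N\text{ does not halt on }n\}.$$

This set is effectively closed, uniformly in $N$. Indeed, we list the intervals of all sequences with an entry other than $1$ after the first position, and we list the interval of $(n)$ when $N$ is seen to halt on $n$.

If $N$ always halts, then $X=\emptyset$, and (T) and (C) hold. Otherwise both fail at some $u^\xi$ with entries in $\mathbb Q(\sqrt5)$. □

*Remark* Any decidable sufficient condition for (T), such as compatibility, therefore misses some pairs that satisfy (T). The same is true of provability in any sound, computably axiomatized theory, since the pairs for which (T) is provable form a computably enumerable set.

### 4.3 Examples

The first example shows that an infinite run need not be witnessed by capacities that can be computed.

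**Corollary 1** *There is a Wheatstone chain with an order $\prec$ such that some run is infinite, but the run is finite whenever all capacities are hyperarithmetical. In particular, it is finite whenever they are computable reals.*

*Proof* Apply Theorem 2 to $X_{\mathcal T}$, where $\mathcal T$ is the tree of (K2). Part (b) gives an infinite run. Suppose that a hyperarithmetical vector $u$ had an infinite run. By part (a), $u_\beta/M(u)\in X_{\mathcal T}$. The continued fraction of this irrational number is computable from $u$, so it would be a hyperarithmetical branch of $\mathcal T$. □

In the second example, termination depends on a single prescribed number, such as $\pi-3$.

**Corollary 2** *For every computable irrational $\xi_0\in(0,1)$ there is a Wheatstone chain with an order $\prec$ such that some run is infinite, and every capacity vector with an infinite run has two entries in the ratio $\xi_0$.*

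*Proof* List the intervals $(0,r)$ for rational $0<r<\xi_0$ and $(r,1)$ for rational $\xi_0<r<1$. This shows that $\{\xi_0\}$ is effectively closed. Now apply Theorem 2, noting that $M(u)$ is an entry of $u$. □

## 5 Open Problems

Our construction uses the zero initial flow, since the paths $I$ and $J$ rely on the cells being empty at the start. Is termination still $\Pi^1_1$-complete if it is required for all capacities *and all feasible initial flows*? This seems to call for a machine that recovers from arbitrary contents, as in Hooper's theorem [13].

The orders in Sect. 3 are tailored to the set $X$. It would be interesting to know whether a uniform rule has the same power. The first candidate is the reverse of the Edmonds–Karp rule: can one decide, for a given digraph, whether augmenting along *longest* residual paths terminates for all capacities?
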